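# Optimal Pricing for Non-Identical MHR and λ-Regular Bidders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare an anonymous price with the revenue-optimal auction when one item is sold to bidders with independent, not necessarily identical, continuous valuations. Suppose that the distributions have monotone hazard rate (MHR), and that no bidder has the highest valuation with probability more than $1/n$. We prove that the worst-case approximation ratio is
$$1+\frac{\ln\ln\ln n+\gamma-1+o(1)}{\ln n},$$
where $\gamma$ is Euler's constant. Earlier results needed $n$ identically distributed bidders, and gave the error term only up to a constant factor. For arbitrary independent MHR bidders, with no condition on the size of the market, we show that the worst-case ratio lies between $1.84$ and $\frac74+\frac1{2e}<1.934$. This improves on the bound of $2.62$ inherited from regular distributions.

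We also determine, for every $\lambda\in(0,1)$, the exact limit as $n\to\infty$ of the worst-case ratio for independent $\lambda$-regular bidders, under the same condition on the highest valuation.

## 1 Introduction

A seller has one item and faces several buyers, whose private valuations are drawn independently from known distributions. Myerson [14] described the auction that maximizes her expected revenue. When the distributions differ, this auction ranks the bids through a separate function for each buyer, so the highest bid need not win.

*Anonymous pricing* asks much less of the seller. She announces one price and sells to anybody who accepts it. Giannakopoulos, Poças and Zhu [6] proved that this is asymptotically optimal when the valuations are i.i.d. and MHR. With identical buyers, however, there is no reason to discriminate in the first place. We ask whether the conclusion survives when the buyers differ.

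Counting buyers is then uninformative, since any market can be padded with buyers who hardly matter. We say instead that a market has *effective size* $n$ if the largest probability with which any one buyer has the highest valuation is $1/n$. For i.i.d. buyers this is their number. We show that for MHR buyers a large effective size is all that asymptotic optimality requires. In fact, heterogeneity changes the worst-case ratio by only $o(1/\ln n)$.

### 1.1 Related Work

For $n$ i.i.d. MHR bidders, the main theorem of [6] bounds the ratio by $1+O(\ln\ln n/\ln n)$. That paper also gives a bound of $1.354$ for all $n$, and the exact limiting ratio for i.i.d. $\lambda$-regular bidders. Braun, Buttkus and Kesselheim [3] showed that the true i.i.d. rate for MHR bidders is smaller, namely $1+\Theta(\ln\ln\ln n/\ln n)$. Jin, Li and Qi [10] showed that the supremum over $n$ is about $1.27$. All these results assume identical distributions.

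For non-identical regular bidders, Hartline and Roughgarden [8] studied anonymous reserves, and Alaei et al. [1] proved that anonymous pricing has ratio at most $e$. The tight constant is about $2.62$ [11, 12]. We know of no better earlier bound for non-identical MHR bidders.

Jin and Li [9] study non-identical (quasi-)regular bidders whose individual monopoly revenues are a vanishing fraction of the optimal revenue. For one item they obtain a tight ratio of about $2.47$. Thus regularity alone does not make pricing nearly optimal in large markets.

The $\lambda$-regular distributions of Schweizer and Szech [16] interpolate between MHR ($\lambda=0$) and regular ($\lambda=1$) distributions. They correspond to the strongly regular distributions of Cole and Roughgarden [5].

### 1.2 Our Results

All results concern one item and independent bidders.

Our main result (Theorem 1) is an explicit bound for MHR markets of effective size at least $n$. It implies a ratio of at most $1+(\ln\ln\ln n+\gamma-1+o(1))/\ln n$, which i.i.d. exponential bidders match (Theorem 3). This removes the assumption of identical distributions from the single-item guarantees of [3, 6]. It also sharpens them in the i.i.d. case, by identifying the leading constant and the next term.

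For *every* MHR market we prove a ratio below $1.934$ (Theorem 2), and we give seven bidders for whom it exceeds $1.84$ (Theorem 4). We do not close this gap.

The asymptotic guarantee needs little information. It is enough to post the smallest of $\lceil\ln n\,\ln\ln n\rceil$ independent samples of the highest valuation (Theorem 5).

Finally, for $0<\lambda<1$ we express the limiting worst-case ratio of $\lambda$-regular markets as an explicit integral (Theorem 6). Here heterogeneity can matter in the limit: at $\lambda=1/2$ the integral is about $1.60$, while the i.i.d. limit of [6] is about $1.39$.

#### 1.2.1 Techniques

The Bulow–Klemperer-type bound used in [6] needs identical bidders. We work instead with an identity that expresses each bidder's excess virtual value through his hazard rate (Lemma 1). A bidder who rarely accepts a price has a large hazard rate there, which limits what an auction can extract from him.

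In large markets we combine these individual bounds through a majorization argument in the style of [7]. Our price is a non-identical counterpart of the quantile price in [3].

For the global bound we start from a benchmark of the lookahead type [15, 4]. We then charge each bidder's contribution to his share of $-\ln\Pr[\text{no sale}]$. This additive form of the pricing constraint, and the use of truncated distributions in lower bounds, come from [1, 12, 9].

## 2 Model and Notation

A *market* $\mathbf F$ consists of finitely many bidders with independent, nonnegative, continuous valuations $X_i$. Bidder $i$ has cdf $F_i$, density $f_i$, survival function $S_i=1-F_i$ and hazard rate $r_i=f_i/S_i$. His virtual valuation is $\phi_i(x)=x-1/r_i(x)\le x$. Where $S_i=0$ we put $r_i=\infty$, and terms with a factor $S_i$ vanish.

Write $F=\prod_iF_i$ and $F_{-i}=\prod_{j\ne i}F_j$. Let $X_{(2)}$ be the second-highest valuation, or $0$ if there is only one bidder. The pricing revenues are
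$$\mathrm{Price}(\mathbf F,p)=p\,(1-F(p)),\qquad \mathrm{Price}(\mathbf F)=\sup_p\mathrm{Price}(\mathbf F,p).$$
For regular distributions with finite means, the optimal revenue is [14]
$$\mathrm{Myerson}(\mathbf F)=\mathbb E\big[\max_i\phi_i(X_i)^+\big].$$
The *effective size* of $\mathbf F$ is $1/\max_i\Pr[X_i=\max_jX_j]\ge1$. It is at least $n$ if, for example, each distribution in the market occurs at least $n$ times.

We write $H_k$ for the $k$-th harmonic number, and
$$\ell(s)=-\ln(1-s),\qquad \mathrm{Ein}(z)=\int_0^z\frac{1-e^{-u}}u\,du .$$
Both $\ell(s)$ and $\ell(s)/s=1+s/2+s^2/3+\cdots$ are increasing and convex, and $s\le\ell(s)\le s/(1-s)$. The function $\mathrm{Ein}$ is concave, and $\mathrm{Ein}(z)=\ln z+\gamma+o(1)$ as $z\to\infty$. We also use the elementary inequality
$$1-e^{-z}\le\frac{2z}{2+z},\quad\text{equivalently}\quad\frac1{1-e^{-z}}\ge\frac1z+\frac12\qquad(z>0).\tag{1}$$

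### 2.1 λ-Regular Distributions

For $0<\lambda<1$, a continuous distribution with survival function $S$ is *$\lambda$-regular* if $S^{-\lambda}$ is convex on $\{x\ge0:S(x)>0\}$. It is *$0$-regular*, or *MHR*, if $-\ln S$ is convex there, that is, if its hazard rate is nondecreasing. All these distributions are regular and have finite means [16]. The quantity that we study is
$$\mathrm{APX}(n,\lambda)=\sup\frac{\mathrm{Myerson}(\mathbf F)}{\mathrm{Price}(\mathbf F)},$$
where the supremum runs over markets of $\lambda$-regular bidders with effective size at least $n$. In particular, $\mathrm{APX}(1,0)$ is the worst case over all MHR markets.

## 3 Preliminaries

In this section all bidders are $\lambda$-regular for some $\lambda\in[0,1)$.

### 3.1 Bounds on the Optimal Revenue

For $c\ge0$, let $\pi_i(c)=\mathbb E[(\phi_i(X_i)-c)^+]$.

**Lemma 1.** *We have*
$$\pi_i(c)=\int_c^\infty S_i(x)\big(1-(x-c)r_i(x)\big)^+dx .$$
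*In particular, if $r_i\ge1/\mu$ on $[c,\infty)$, then $\pi_i(c)\le\mu S_i(c)/e$.*

*Proof.* The derivative of $(x-c)S_i(x)$ is $S_i(x)(1-(x-c)r_i(x))$. Since the mean is finite, it integrates to zero over $[c,\infty)$. Its negative part is $(\phi_i(x)-c)^+f_i(x)$, whose integral is $\pi_i(c)$. This proves the identity. For the second claim, use $S_i(x)\le S_i(c)e^{-(x-c)/\mu}$ and $\int_0^1e^{-u}(1-u)\,du=1/e$. ∎

Our first revenue bound is designed for large markets.

**Lemma 2.** *Let $F(b)>0$ and put $\omega_i=\ell(S_i(b))/S_i(b)$, with $\omega_i=1$ if $S_i(b)=0$. Let $Q\ge0$ be continuous, nonincreasing and integrable on $[b,\infty)$. If $\sum_i\omega_i\pi_i(c)\le\int_c^\infty Q$ for all $c\ge b$, then*
$$\mathrm{Myerson}(\mathbf F)\le b+\int_b^\infty\big(1-e^{-Q(c)}\big)\,dc .$$

*Proof.* For $c\ge b$, put $\sigma_i(c)=\Pr[\phi_i(X_i)>c]\le S_i(b)$ and $q=\sum_i\omega_i\sigma_i$. Monotonicity of $\ell(s)/s$ gives $\ell(\sigma_i)\le\omega_i\sigma_i$. Hence
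$$\Pr\big[\max_i\phi_i(X_i)>c\big]\le1-e^{-q(c)}\le1-e^{-Q(c)}+e^{-Q(c)}\big(q(c)-Q(c)\big),$$
where the last step uses the concavity of $1-e^{-z}$.

By assumption, $\Delta(c)=\int_c^\infty(q-Q)\le0$. Since $e^{-Q}$ is nondecreasing, integration by parts gives
$$\int_b^\infty e^{-Q}(q-Q)=e^{-Q(b)}\Delta(b)+\int_b^\infty\Delta\;d(e^{-Q})\le0 .$$
Finally, $\mathrm{Myerson}(\mathbf F)\le b+\int_b^\infty\Pr[\max_i\phi_i(X_i)>c]\,dc$. ∎

The second bound is the lookahead benchmark with a floor at $1$, rewritten by means of Lemma 1.

**Lemma 3.** *Let $Y_i=\max\{1,\max_{j\ne i}X_j\}$ and*
$$B(x)=\Pr[X_{(2)}>x]+\sum_iS_i(x)\,\mathbb E\Big[\big(1-(x-Y_i)r_i(x)\big)^+\,\mathbf 1\{Y_i\le x\}\Big].$$
*Then $\mathrm{Myerson}(\mathbf F)\le1+\int_1^\infty B(x)\,dx$.*

*Proof.* If $\phi_i(X_i)>\max\{1,X_{(2)}\}$, then $i$ has the highest valuation and $Y_i=\max\{1,X_{(2)}\}$. Therefore, pointwise,
$$\max_i\phi_i(X_i)^+\le\max\{1,X_{(2)}\}+\sum_i(\phi_i(X_i)-Y_i)^+ .$$
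By independence, the $i$-th summand has expectation $\mathbb E[\pi_i(Y_i)]$. Now apply Lemma 1 and Tonelli's theorem. ∎

### 3.2 MHR and λ-Regular Distributions

The next lemma collects standard consequences of convexity (see [2, 16]).

**Lemma 4.** *Let $x>0$ and $s=S_i(x)>0$.*

1. *If $F_i$ is MHR, then $r_i\ge\ln(1/s)/x$ on $[x,\infty)$, and $S_i(y)\ge s^{y/x}$ for $0\le y\le x$.*
2. *If $F_i$ is $\lambda$-regular with $\lambda>0$, then $r_i(x)\ge(1-s^\lambda)/(\lambda x)$.*

*Proof.* A convex function that vanishes at $0$ lies below its chord on $[0,x]$, and its derivative at $x$ is at least the slope of that chord. Apply this to $-\ln S_i$ and to $S_i^{-\lambda}-1$. Their derivatives are $r_i$ and $\lambda r_iS_i^{-\lambda}$. ∎

Our lower bounds are easier to describe with atoms. A *truncated* bidder has valuation $\min\{X,v\}$, where $v\in(0,\infty]$ and $X$ is $\lambda$-regular. We define his virtual value to be $\phi(X)$ if $X<v$, and $v$ otherwise. We also allow a constant valuation $v>0$, with virtual value $v$.

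**Lemma 5.** *Consider a market of truncated bidders in which each distribution occurs at least $n$ times. Suppose that the largest nonnegative virtual value has expectation $V$, and that no price earns more than $P$. Then $\mathrm{APX}(n,\lambda)\ge V/P$.*

*Proof.* Let $S$ be the survival function of $X$, with $S\equiv1$ for a constant valuation. For finite $v$ and small $\varepsilon$, replace the bidder by one with survival function
$$S^\varepsilon(x)=\min\{S(x),(v-x)^+/\varepsilon\}.$$
This distribution is continuous. It is $\lambda$-regular, because a maximum of convex functions is convex. The valuations have decreased stochastically, so no price earns more than $P$. By symmetry, the effective size is at least $n$.

Below $v-\varepsilon$ nothing has changed. Where $S^\varepsilon<S$, the virtual value is $2x-v\in[v-2\varepsilon,v]$. The rest of $(v-\varepsilon,v)$ has probability at most $S(v-\varepsilon)-S(v)$, which tends to zero. So the virtual values converge in distribution to those of the truncated bidders as $\varepsilon\to0$. By Fatou's lemma, the lower limit of the optimal revenues is at least $V$. ∎

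## 4 Bounds for MHR Distributions

### 4.1 Upper Bounds

We begin with the main theorem, and then give the bound that holds at every size.

**Theorem 1.** *Let $\mathbf F$ be a market of independent MHR bidders with effective size at least $n$. Let $0<t<\ln n$, and choose $p$ with $F(p)=e^{-t}$. Then*
$$\frac{\mathrm{Myerson}(\mathbf F)}{\mathrm{Price}(\mathbf F,p)}\le\frac1{1-e^{-t}}\left(1+\frac{\mathrm{Ein}(t/e)}{\ln n-t}\right).\tag{2}$$
*In particular, as $n\to\infty$,*
$$\mathrm{APX}(n,0)\le1+\frac{\ln\ln\ln n+\gamma-1+o(1)}{\ln n}.$$

*Proof.* A bidder who is alone above $p$ has the highest valuation. Thus
$$S_i(p)F(p)\le S_i(p)F_{-i}(p)\le1/n,\tag{3}$$
so $S_i(p)\le e^t/n$. By Lemma 4, all hazard rates are at least $1/\mu$ on $[p,\infty)$, where $\mu=p/(\ln n-t)$. Lemma 1 then gives
$$\pi_i(c)\le\frac\mu e\,S_i(p)\,e^{-(c-p)/\mu}\qquad(c\ge p).$$
Since $\sum_i\ell(S_i(p))=t$, Lemma 2 applies with $b=p$ and $Q(c)=(t/e)\,e^{-(c-p)/\mu}$. It yields
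$$\mathrm{Myerson}(\mathbf F)\le p+\mu\,\mathrm{Ein}(t/e).$$
Dividing by $p(1-e^{-t})$ proves (2).

For the last claim, put $L=\ln n$ and $t=\ln L+\ln\ln L$. Then $e^{-t}=o(1/L)$ and $\mathrm{Ein}(t/e)=\ln\ln L+\gamma-1+o(1)$. Also $1/(L-t)=1/L+O(\ln L/L^2)$. ∎

**Theorem 2.** *For every market of independent MHR bidders,*
$$\mathrm{Myerson}(\mathbf F)\le\left(\frac74+\frac1{2e}\right)\mathrm{Price}(\mathbf F).$$

*Proof.* Rescale so that $\mathrm{Price}(\mathbf F)=1$. For $x>1$ we then have $F(x)\ge1-1/x$, that is,
$$\sum_i\ell(S_i(x))\le\ell(1/x).\tag{4}$$
In particular, $S_i(x)\le1/x$. If $S_i(x)=e^{-h}$, then Lemma 4 gives
$$F_{-i}(y)=\frac{F(y)}{F_i(y)}\ge\frac{1-1/y}{1-e^{-hy/x}}\qquad(1<y\le x).\tag{5}$$
We bound the integral in Lemma 3 separately below and above $e$.

*Step 1: the range $1<x\le e$.* Define
$$D(x)=\int_1^x\Big(1-\frac1y\Big)dy=x-1-\ln x,\qquad a(x)=\int_1^x\Big(1-\frac1y\Big)\frac{dy}y=\ln x-1+\frac1x,$$
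$$\psi(x)=\frac{a(x)}x+\frac{D(x)\ln x}{2x^2}.$$
Fix $x$ and put $\kappa=\psi(x)/\ell(1/x)$. Lemma A.1 shows that
$$\kappa\le\frac{D(x)}{x-1}\le1-\frac1x.\tag{6}$$

Let $\rho_i=\min\{\ln(1/S_i(x))/x,\;1/(x-1)\}\le r_i(x)$. Replacing $r_i(x)$ by $\rho_i$ can only increase $B(x)$, and it makes the positive part redundant because $Y_i\ge1$. Moreover,
$$\Pr[X_{(2)}>x]+\sum_iS_i(x)F_{-i}(x)=1-F(x),\qquad\mathbb E[(x-Y_i)^+]=\int_1^xF_{-i}(y)\,dy .$$
Therefore
$$B(x)\le1-F(x)-\sum_iR_i,\qquad\text{where }R_i=S_i(x)\,\rho_i\int_1^xF_{-i}(y)\,dy .$$

We claim that $R_i\ge\kappa\,\ell(s)$, where $s=S_i(x)$. This is trivial if $s=0$, so let $s=e^{-h}$ with $h\ge\ln x$.

- If $\rho_i=h/x$, then (5) and (1) give
$$R_i\ge s\Big(a(x)+\frac{hD(x)}{2x}\Big)\ge s\,x\,\psi(x)\ge\kappa\,\ell(s).$$
The last step uses $\ell(s)/s\le x\,\ell(1/x)$.
- If $\rho_i=1/(x-1)$, then (5) and (6) give
$$R_i\ge\frac s{1-s}\cdot\frac{D(x)}{x-1}\ge\kappa\,\ell(s).$$

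Hence $B(x)\le1-e^{-z}-\kappa z$ for $z=\sum_i\ell(S_i(x))$. By (6), this expression is nondecreasing in $z$ on $[0,\ell(1/x)]$. So (4) gives $B(x)\le1/x-\psi(x)$. Direct integration shows that
$$\int_1^e\frac{a(x)}x\,dx=\frac12-\frac1e,\qquad\int_1^e\frac{D(x)\ln x}{2x^2}\,dx=\frac7{2e}-\frac54 .$$
We conclude that
$$\int_1^eB(x)\,dx\le\frac74-\frac5{2e}.\tag{7}$$

*Step 2: the range $x>e$.* Put $J=\int_e^\infty\Pr[X_{(2)}>x]\,dx$ and
$$\tau_i(c)=\int_{\max\{c,e\}}^\infty S_i(x)\big(1-(x-c)r_i(x)\big)^+dx .$$
Then $\int_e^\infty B=J+\sum_i\mathbb E[\tau_i(Y_i)]$. From now on, sums run over bidders with $s_i=S_i(e)>0$, since the others have $\tau_i=0$. Write
$$s_i=e^{-h_i},\qquad\mu_i=e/h_i,\qquad w_h(y)=1-h+hy/e,\qquad\Lambda=\ell(1/e).$$
Here $h_i\ge1$, and $r_i\ge1/\mu_i$ on $[e,\infty)$. In particular, $S_i(x)\le s_ie^{-(x-e)/\mu_i}$ for $x\ge e$.

For $c\le e$, these bounds give
$$\tau_i(c)\le s_i\int_e^\infty e^{-(x-e)/\mu_i}\Big(1-\frac{x-c}{\mu_i}\Big)^+dx=\frac{s_i}{h_i}-s_i\int_c^e\big(1-e^{-w_{h_i}(y)}\big)^+dy .$$
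The equality holds because its two sides agree at $c=e$ and have the same derivative in $c$.

For $c\ge e$, Lemma 1 and the inequality $\mu_if_i\ge S_i$ give
$$\tau_i(c)\le\frac{\mu_iS_i(c)}e\le\frac{s_i}{h_i}-\frac1e\int_e^cS_i(x)\,dx .$$

Substituting $c=Y_i$ and taking expectations, we obtain
$$\mathbb E[\tau_i(Y_i)]\le\frac{s_i}{h_i}-s_i\int_1^e\big(1-e^{-w_{h_i}(y)}\big)^+F_{-i}(y)\,dy-\frac1e\int_e^\infty S_i(x)\Pr[Y_i>x]\,dx.\tag{8}$$
When $X_{(2)}>x$, at least two bidders $i$ have both $X_i>x$ and $Y_i>x$. So the last terms in (8), with their signs, sum to at most $-2J/e$. Also, a union bound and (4) give
$$J\le\sum_{i<j}s_is_j\frac{\mu_i\mu_j}{\mu_i+\mu_j}\le\frac14\sum_{i<j}s_is_j(\mu_i+\mu_j)\le\frac14\sum_is_i\mu_i\big(\Lambda-\ell(s_i)\big).$$
We use this to bound the remaining $(1-2/e)J$, and apply (5) with $x=e$ in (8). The result is $\int_e^\infty B\le\sum_is_i\Phi(h_i)$, where
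$$\Phi(h)=\frac1h+\frac{(e-2)\big(\Lambda-\ell(e^{-h})\big)}{4h}-\int_1^e\frac{\big(1-e^{-w_h(y)}\big)^+}{1-e^{-hy/e}}\Big(1-\frac1y\Big)dy.\tag{9}$$
Lemma A.2 shows that $s_i\Phi(h_i)\le\frac{3-e}{e\Lambda}\,\ell(s_i)$. Summing and using (4) once more,
$$\int_e^\infty B(x)\,dx\le\frac3e-1.\tag{10}$$

Lemma 3, (7) and (10) give $\mathrm{Myerson}(\mathbf F)\le\frac74+\frac1{2e}$. ∎

### 4.2 Lower Bounds

As in [3, 6], the asymptotic lower bound comes from exponential bidders. We need a finer estimate of their pricing revenue.

**Theorem 3.** *As $n\to\infty$,*
$$\mathrm{APX}(n,0)=1+\frac{\ln\ln\ln n+\gamma-1+o(1)}{\ln n}.$$
*The same expansion holds for the worst case over $n$ i.i.d. MHR bidders.*

*Proof.* Theorem 1 gives the upper bounds. For the lower bounds, rounding $n$ up does not affect the expansion, so let $n$ be an integer. Take $n$ exponential bidders of mean $1$, and put $L=\ln n$. The second-price auction earns $H_n-1=L+\gamma-1+o(1)$.

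Write a price as $p=L-\ln z$ with $0<z\le n$. Its revenue is $p\,(1-(1-z/n)^n)$. Fix $\delta\in(0,1)$ and let $n$ be large.

- If $z\ge(1-\delta)\ln L$, the revenue is at most $p\le L-\ln\ln L-\ln(1-\delta)$.
- If $1\le z<(1-\delta)\ln L$, then $(1-z/n)^n\ge e^{-z}(1-z^2/n)\ge L^{\delta-1}/2$. The revenue is at most $L-L^\delta/2$.
- If $z<1$, the sale probability is at most $\min\{3/4,z\}$. The revenue is at most $3L/4+z\ln(1/z)\le3L/4+1$.

Since $\delta$ is arbitrary, $\mathrm{Price}(\mathbf F)\le L-\ln\ln L+o(1)$. Dividing the two revenues proves the claim. ∎

**Theorem 4.** $\mathrm{APX}(1,0)>1.84$.

*Proof.* We apply Lemma 5 to seven bidders. Bidder $0$ is exponential with rate $\theta_0=1/e$. For $k=1,\dots,5$, bidder $k$ is exponential with rate $\theta_k$, truncated at $v_k$. Bidder $6$ has the constant valuation $v_6=1$. Put $P_k(p)=\prod_{j=0}^k(1-e^{-\theta_jp})$. In the following table, the last three columns are rounded.

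| $k$ | $v_k$ | $\theta_k$ | $q_k=e^{-\theta_kv_k}$ | $P_k(v_k)$ | $1-1/v_k$ |
|---|---|---|---|---|---|
| 1 | 1.60 | 1.16 | 0.15630 | 0.37536 | 0.37500 |
| 2 | 1.33 | 1.28 | 0.18225 | 0.24877 | 0.24812 |
| 3 | 1.18 | 1.17 | 0.25143 | 0.15314 | 0.15254 |
| 4 | 1.09 | 0.95 | 0.35505 | 0.08288 | 0.08257 |
| 5 | 1.04 | 0.73 | 0.46804 | 0.03852 | 0.03846 |

Prices $p\le1$ earn at most $1$, and prices $p>v_1$ earn $pe^{-p/e}\le1$. A price $p\in(v_{k+1},v_k]$ earns $p(1-P_k(p))$. Since $z/(e^z-1)<0.83$ for $z\ge1/e$, the derivative of this revenue is
$$1-P_k(p)\Big(1+\sum_{j=0}^k\frac{\theta_jp}{e^{\theta_jp}-1}\Big)\ge1-P_k(v_k)\big(1+0.83(k+1)\big)>0 .$$
The best price in this interval is therefore $v_k$, and by the table it earns less than $1$. So no price earns more than $1$.

Let $Z\ge1$ be the largest $v_k$ for which bidder $k$ has valuation $v_k$. We compute $\mathbb E[Z]=c_1$ from $c_6=1$ and $c_k=q_kv_k+(1-q_k)c_{k+1}$, which gives $\mathbb E[Z]>1.198$. Bidder $0$ has $\pi_0(c)=e^{-c/e}$, and $c+e^{-c/e}$ is increasing and convex for $c\ge0$. Hence the expected largest virtual value is at least
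$$\mathbb E\big[Z+e^{-Z/e}\big]\ge1.198+e^{-1.198/e}>1.84 .\qquad∎$$

Adding any number of bidders who are uniform on $[0,1]$ preserves both estimates. Hence the effective size in Theorem 1 cannot be replaced by the number of bidders.

### 4.3 Explicit Prices – Knowledge of the Distributions

The price in Theorem 1 is a single quantile of the highest valuation. A few samples of that valuation serve equally well, even without the bidders' identities.

**Theorem 5.** *Consider a market of independent MHR bidders with effective size at least $n$. Post the smallest of $k=\lceil\ln n\,\ln\ln n\rceil$ independent samples of the highest valuation. The ratio of the optimal revenue to the expected revenue of this rule is at most $1+(\ln\ln\ln n+\gamma-1+o(1))/\ln n$, uniformly over such markets.*

*Proof.* Let $p$ be the posted price and $L=\ln n$. Then $T=-\ln F(p)$ is the maximum of $k$ independent exponentials of mean $1$. Thus
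$$\mathbb E[T]=H_k,\qquad\mathbb E[e^{-T}]=\frac1{k+1},\qquad\Pr[T\ge\sqrt L]\le ke^{-\sqrt L}.$$
Apply (2) on the event $T<\sqrt L$, and use the concavity of $\mathrm{Ein}$. The expected fraction of the optimal revenue that the rule earns is at least
$$1-ke^{-\sqrt L}-\frac1{k+1}-\frac{\mathrm{Ein}(H_k/e)}{L-\sqrt L}=1-\frac{\ln\ln L+\gamma-1+o(1)}L .\qquad∎$$

## 5 Bounds for λ-Regular Distributions

Fix $0<\lambda<1$. As in [6], let $\eta$ be the positive solution of $e^\eta=1+\eta/\lambda$. Put $p_\lambda=1+\lambda/\eta$, so that $\ell(1/p_\lambda)=\eta$. For $x,c>1$, define
$$N_\lambda(x)=\begin{cases}\ell(1/x),&x\le p_\lambda,\\ \eta\,(p_\lambda/x)^{1/\lambda},&x\ge p_\lambda,\end{cases}\qquad\quad Q_\lambda(c)=N_\lambda(c)-\frac1\lambda\int_c^{c/(1-\lambda)}\frac{N_\lambda(x)}x\,dx,$$
and let
$$C_\lambda=1+\int_1^\infty\big(1-e^{-Q_\lambda(c)}\big)\,dc.\tag{11}$$
In the limit of the worst large markets, $N_\lambda(x)$ is the expected number of valuations above $x$. Likewise, $Q_\lambda(c)$ is the expected number of virtual values above $c$.

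**Lemma 6.**

1. *$N_\lambda(x)\le\ell(1/x)$ for all $x>1$. There is a measure $\nu$ on $(1,p_\lambda]\cup\{\infty\}$ with $\nu([x,\infty])=x^{1/\lambda}N_\lambda(x)$.*
2. *For $c>1$,*
$$Q_\lambda(c)=\int_{(c,\infty]}\min\Big\{v,\frac c{1-\lambda}\Big\}^{-1/\lambda}d\nu(v).$$
*In particular, $Q_\lambda$ is positive and nonincreasing, and $Q_\lambda(c)\to\infty$ as $c\downarrow1$.*
3. *For $c>1$,*
$$\int_c^\infty Q_\lambda=\int_c^\infty N_\lambda(x)\Big(1-\frac{x-c}{\lambda x}\Big)^+dx .$$
4. *$C_\lambda$ is finite and continuous in $\lambda\in(0,1)$.*

*Proof.* (1) With $z=\ell(1/x)$ we have $x^{1/\lambda}\ell(1/x)=z(1-e^{-z})^{-1/\lambda}$. The logarithmic derivative in $z$ is $\frac1z-\frac1{\lambda(e^z-1)}$, which has the sign of $z-\eta$. So $x^{1/\lambda}\ell(1/x)$ decreases from $+\infty$ on $(1,p_\lambda]$ and increases afterwards. Its running minimum is $x^{1/\lambda}N_\lambda(x)$, which proves both claims. Note that $\nu$ has infinite total mass, and that its only atom is at $\infty$.

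(2) We have $N_\lambda(x)=\int x^{-1/\lambda}\mathbf 1\{x<v\}\,d\nu(v)$. Insert this into the definition of $Q_\lambda$ and integrate over $x$ first.

(3) The integrand on the right vanishes for $x\ge c/(1-\lambda)$. Differentiating the right side in $c$ gives $-Q_\lambda(c)$. Both sides tend to $0$ as $c\to\infty$, because $1/\lambda>1$.

(4) The function $Q_\lambda(c)$ is continuous in $\lambda$, and the integrand in (11) is at most $\min\{1,N_\lambda(c)\}$. Dominated convergence therefore applies on compact subsets of $(0,1)$. ∎

### 5.1 Asymptotic Analysis

**Theorem 6.** *Let $0<\lambda<1$. Then $\mathrm{APX}(n,\lambda)\ge C_\lambda$ for every $n\ge1$, and*
$$\lim_{n\to\infty}\mathrm{APX}(n,\lambda)=C_\lambda .$$

*Proof. Upper bound.* Fix $\lambda'\in(\lambda,1)$ and $b\in(1,p_{\lambda'})$. Take a $\lambda$-regular market of effective size at least $n$, scaled so that $\mathrm{Price}(\mathbf F)=1$. Inequalities (3) and (4) did not use the MHR condition. Applied at the price $b$, they give
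$$S_i(b)\le\varepsilon:=\frac b{(b-1)n}.$$
For large $n$ we have $(1-\varepsilon^\lambda)/\lambda\ge1/\lambda'$. By Lemma 4, $r_i(x)\ge1/(\lambda'x)$ for all $x\ge b$. Hence $x^{1/\lambda'}\sum_iS_i(x)$ is nonincreasing on $[b,\infty)$.

By (4), we also have $\sum_iS_i(x)\le\ell(1/x)$. Together these facts show that $\sum_iS_i\le N_{\lambda'}$ on $[b,\infty)$. Lemmas 1 and 6(3) now give
$$\sum_i\pi_i(c)\le\int_c^\infty Q_{\lambda'}\qquad(c\ge b).$$
The weights $\omega_i$ in Lemma 2 are at most $1/(1-\varepsilon)$, so that lemma applies with $Q=Q_{\lambda'}/(1-\varepsilon)$. By concavity,
$$1-e^{-z/(1-\varepsilon)}\le\frac{1-e^{-z}}{1-\varepsilon}\qquad(z\ge0).\tag{12}$$
Therefore $\mathrm{Myerson}(\mathbf F)\le b+(C_{\lambda'}-1)/(1-\varepsilon)$. Let $n\to\infty$, then $b\downarrow1$, and finally $\lambda'\downarrow\lambda$.

*Lower bound.* Fix $\delta>0$. Move the mass of $\nu$ at each finite $v$ down to the nearest point of $\{1,1+\delta,1+2\delta,\dots\}$, and discard the mass that lands on $1$. What remains is a finite set of points $v_k\in(1,\infty]$ with finite masses $\alpha_k>0$.

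Take an integer $M\ge n$ with $\varepsilon:=\max_k\alpha_k/M<1$. For each $k$, create $M$ bidders with the $\lambda$-regular Pareto survival function
$$\min\Big\{1,\frac{\alpha_k}M\,x^{-1/\lambda}\Big\},$$
truncated at $v_k$.

At a price $x>1$, each bidder accepts with probability at most $\varepsilon$. These probabilities sum to at most $N_\lambda(x)\le\ell(1/x)$. By (12), the sale probability is at most
$$1-e^{-\ell(1/x)/(1-\varepsilon)}\le\frac1{(1-\varepsilon)x}.$$
So no price earns more than $1/(1-\varepsilon)$.

Below the truncation point, the virtual value at $x$ is $(1-\lambda)x$. For $c\ge1$, a bidder of type $k$ therefore has virtual value above $c$ with probability
$$\frac{\alpha_k}M\,\mathbf 1\{v_k>c\}\,\min\Big\{v_k,\frac c{1-\lambda}\Big\}^{-1/\lambda}.$$
Each point was moved down by less than $\delta$. By Lemma 6(2), these probabilities thus sum to at least $Q_\lambda(c+\delta)$. Some virtual value then exceeds $c$ with probability at least $1-e^{-Q_\lambda(c+\delta)}$. Lemma 5 gives
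$$\mathrm{APX}(n,\lambda)\ge(1-\varepsilon)\Big(1-e^{-Q_\lambda(1+\delta)}+\int_{1+\delta}^\infty\big(1-e^{-Q_\lambda(c)}\big)dc\Big).$$
Letting $M\to\infty$ and then $\delta\to0$ yields $\mathrm{APX}(n,\lambda)\ge C_\lambda$. ∎

## 6 Conclusion and Future Directions

For independent MHR bidders, one price is asymptotically optimal as soon as no bidder is likely to have the highest valuation. Up to $o(1/\ln n)$, identical exponential bidders remain the worst case. In every MHR market, one price earns more than half of the optimal revenue.

The main open problem is the exact value of $\mathrm{APX}(1,0)$, which lies between $1.84$ and $1.934$. Step 1 of Theorem 2 treats each price separately, so a better bound may come from linking the constraints at different prices. For $0<\lambda<1$, we have determined neither $\mathrm{APX}(1,\lambda)$ nor the rate of convergence in Theorem 6.

## A Technical Lemmas

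We use the notation from the proof of Theorem 2; standard facts about the functions involved can be found in [13]. Numerically, $\Lambda=1-\ln(e-1)=0.45867\ldots$ and $e\Lambda=1.24680\ldots$

**Lemma A.1.** *For $1<x\le e$,*
$$\frac{\psi(x)}{\ell(1/x)}\le\frac{D(x)}{x-1}\le1-\frac1x .$$

*Proof.* The middle term is the average of the increasing function $1-1/y$ over $[1,x]$. This gives the second inequality. The first is equivalent to
$$\frac{(x-1)a(x)}{D(x)}+\frac{(x-1)\ln x}{2x}\le x\,\ell(1/x).\tag{13}$$
The right side is at least $e\Lambda>1.24$. At $x=e$, the left side equals $\frac{e-1}{e(e-2)}+\frac{e-1}{2e}<1.2$. It remains to show that the left side is nondecreasing, which is clear for its second term.

For the first term, put $u=1-1/x$. The ratio $a/u^2=\frac12+\frac u3+\cdots$ increases with $x$ and equals $e/(e-1)^2<1$ at $x=e$. Since $a'=u^2/(x-1)$, we get $a'/a\ge1/(x-1)$. Also, $D'$ is concave with $D'(1)=0$, so $D'/D\le2/(x-1)$. The logarithmic derivative $\frac1{x-1}+\frac{a'}a-\frac{D'}D$ of the first term is therefore nonnegative. ∎

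**Lemma A.2.** *Let $\beta=(3-e)/(e\Lambda)=0.22595\ldots$ For $h\ge1$ and $s=e^{-h}$, the function in (9) satisfies $\Phi(h)\le\beta\,\ell(s)/s$.*

*Proof.* Let $I$ be the integral in (9), and write $w=w_h(y)\le1$.

*Case $1\le h\le2$.* Put $g=h-1$, so that $g+w=hy/e>0$. Let $\xi=0.393<1-e^{-1/2}$. For $0\le w\le1$,
$$1-\frac{1-e^{-w}}{1-e^{-g-w}}=e^{-w/2}\,\frac{\sinh(g/2)}{\sinh((g+w)/2)}\le(1-\xi w)\,\frac g{g+w},$$
because $e^{-w/2}$ is convex and $\sinh(z)/z$ is increasing. Rearranging gives
$$\frac{(1-e^{-w})^+}{1-e^{-g-w}}\ge(1+\xi g)\Big(1-\frac g{g+w}\Big).$$
This also holds for $w<0$, where the right side is negative. Using $D(e)=e-2$ and $a(e)=1/e$, we obtain
$$I\ge(1+\xi g)\Big(e-2-\frac gh\Big).$$

Let $u=1-e^{-g}$, so that $s=(1-u)/e$. The tangents at $1/e$ to the convex functions $\ell(s)$ and $\ell(s)/s$ give
$$\Lambda-\ell(s)\le\frac u{e-1},\qquad\frac{\ell(s)}s\ge e\Lambda-\Big(\frac e{e-1}-e\Lambda\Big)u .$$
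Combining these three estimates with $\beta e\Lambda=3-e$,
$$\begin{aligned}h\Big(\Phi(h)-\beta\frac{\ell(s)}s\Big)&\le-\xi g\big(e-2-(3-e)g\big)+u\Big(\frac{e-2}{4(e-1)}+\beta\Big(\frac e{e-1}-e\Lambda\Big)(1+g)\Big)\\&\le-g\,(0.2822-0.1108g)+u\,(0.1803+0.0758g).\end{aligned}$$
By (1), $u\le g/(1+g/2)$. So it suffices to check that
$$(0.2822-0.1108g)(1+g/2)\ge0.1803+0.0758g\qquad(0\le g\le1).$$
The left side is concave and the right side is linear. The inequality holds at $g=0$, and at $g=1$ it reads $0.2571\ge0.2561$.

*Case $h\ge2$.* For $w\in[0,1]$ we have $y=e\big(1-\frac{1-w}h\big)\ge e(1+w)/2>1$. Also $1-e^{-hy/e}\le1-s$. Change the variable to $w$, and use $\int_0^1(1-e^{-w})\,dw=1/e$ together with (1):
$$\begin{aligned}h(1-s)\,I&\ge e\int_0^1(1-e^{-w})\Big(1-\frac2{e(1+w)}\Big)dw\\&\ge1-\int_0^1\frac{4w\,dw}{(1+w)(2+w)}=1-4\ln\frac98>0.5288 .\end{aligned}$$
Since $1/(1-s)\ge1+s$ and $\ell(s)\ge s$,
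$$h\Phi(h)\le1+\frac{e-2}4(\Lambda-s)-0.5288(1+s)\le0.554-0.7s .$$
On the other hand,
$$h\beta\,\frac{\ell(s)}s\ge0.2259\,h\Big(1+\frac s2\Big)\ge0.2259h+0.22s .$$
It therefore suffices that $0.2259h+0.92e^{-h}\ge0.554$. The left side is increasing for $h\ge2$, and it exceeds $0.576$ at $h=2$. ∎
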